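\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Computing Local Minima of the Bethe Free Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed points of belief propagation (BP) are the stationary points of the Bethe free energy, and the stable ones are local minima. For models with arbitrary interaction signs, existing polynomial-time guarantees stop at stationarity and allow the output to be a saddle point. We give a message-passing algorithm that returns an exact, strict local minimum of the Bethe free energy of a model whose external fields differ from the given ones by at most $\epsilon$. For bounded interactions and arity, it needs $\tilde O(n\Delta^{10}\epsilon^{-4})$ rounds on any factor graph with $n$ variables and maximum degree $\Delta$, for any alphabet and any fields. We also prove that the problem is PLS-hard when $\epsilon$ is exponentially small, already for bounded pairwise interactions, six states and degree five. At zero temperature no approximation is needed: two linear programs produce an exact max-product fixed point that corresponds to the minimum of the free energy, for arbitrary rational weights.
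\end{abstract}

\section{Introduction}

Belief propagation is a standard method for approximate inference in graphical models. Consider a distribution on $[q]^n$ of the form
\[
P(x)\propto\prod_{i=1}^n p_i(x_i)\prod_a e^{\theta_a(x_a)},
\]
where each $p_i$ is a positive probability vector and factor $a$ depends on the variables in a set $\partial a$. The local polytope $\mathbb L$ consists of all families of distributions $(b_i)$ and $(\pi_a)$ such that $\pi_a$ has marginal $b_i$ for every $i\in\partial a$. The Bethe free energy on $\mathbb L$ is
\begin{equation}\label{eq:bethe}
F(b,\pi)=\sum_i\KL(b_i\|p_i)+\sum_a\Big[\KL\big(\pi_a\,\|\otimes_{i\in\partial a}b_i\big)-\la\theta_a,\pi_a\ra\Big].
\end{equation}
For fixed $b$, the minimization over $\pi$ splits into one strictly convex problem per factor. Write $\pi^*(b)$ for the minimizer and $W_a(b)$ for the optimal value of the $a$-th bracket. Minimizing $F$ is then the nonconvex problem
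\begin{equation}\label{eq:phi}
\min_b\ \Phi(b):=F(b,\pi^*(b))=\sum_i\KL(b_i\|p_i)+W(b),\qquad W:=\sum_aW_a.
\end{equation}

The stationary points of \eqref{eq:phi} are the BP fixed points \cite{yfw}. Since BP may fail to converge, one needs other ways to compute them. Shin \cite{shin} obtained an approximate fixed point in polynomial time for binary pairwise models with bounded potentials and degree $O(\log n)$.

Stationarity alone can say very little. In an Ising model without external fields, the uniform beliefs are a fixed point whatever the couplings are. On a $\Delta$-regular graph with coupling $K$, they are not a local minimum once $(\Delta-1)\tanh K>1$. Only local minima can be stable under BP \cite{heskes}, and only at a nondegenerate local minimum is the linear-response estimate of the covariance positive definite \cite{wt04}. To our knowledge, it has been open whether a \textbf{local minimum} of the Bethe free energy can be found in polynomial time, even at bounded degree.

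We measure accuracy by backward error. For fields $\zeta_i\in\mathbb R^q$, let $F^\zeta=F-\sum_i\la\zeta_i,b_i\ra$. Up to a constant, this is the Bethe free energy of the model with $p_ie^{\zeta_i}$ in place of $p_i$. Write $\osc(u)=\max u-\min u$.

\begin{definition}[$\epsilon$-local minimum]\label{def:min}
Positive beliefs $b$ are an $\epsilon$-local minimum if $(b,\pi^*(b))$ is a local minimum of $F^\zeta$ on $\mathbb L$ for some $\zeta$ with $\max_i\osc(\zeta_i)\le\epsilon$.
\end{definition}

The Hessian does not depend on $\zeta$. Thus, unlike approximate second-order stationarity, this definition tolerates no negative curvature.

\subsection{Our Contributions}

\begin{itemize}
\item[(i)] We give a randomized message-passing algorithm that finds an $\epsilon$-local minimum in time polynomial in the size of the model, $1/\epsilon$ and $e^{rJ}$, where $r$ is the arity and $J$ bounds the strength of a single factor (Theorem~\ref{thm:main}). Degrees, alphabets and external fields are unrestricted. The minimum is strict, with an explicit lower bound on its curvature.
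\item[(ii)] We prove that the dependence on $1/\epsilon$ cannot be made polylogarithmic unless PLS has polynomial-time algorithms (Theorem~\ref{thm:hard}). The hard instances have constant degree, alphabet size, arity and interaction strength.
\item[(iii)] At zero temperature, we compute an exact fixed point of the ordinary max-product algorithm in polynomial time, on every factor graph with rational weights (Theorem~\ref{thm:zero}). Its beliefs select exactly the states used by the minimizers of the free energy.
\end{itemize}

\subsection{Related Work}

\textbf{Bethe Minimization.} Convergent alternatives to BP include belief optimization \cite{wt01}, which eliminates $\pi$ as in \eqref{eq:phi} for binary models, and double-loop methods \cite{yuille,hak}. Their guarantees do not exclude saddle points. Polynomial bounds for stationarity were proved in \cite{ccgss} for independent sets and in \cite{shin} for binary models, with a cost exponential in the degree. For attractive binary models the global minimum can be approximated \cite{wj,koehler}. The Hessian of the Bethe free energy is studied in \cite{wf}, and \cite{skz} uses its negative directions for clustering.

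\textbf{Finding Local Minima.} Perturbed gradient descent reaches approximate second-order stationary points of smooth functions \cite{jin}, also when the gradient comes from an inexactly solved inner problem \cite{huang}. Interior-point methods handle linear constraints with a scaled version of this condition \cite{hly}. These guarantees allow negative curvature. Moreover, beliefs can be exponentially small in the degree, which makes the usual smoothness constants of $\Phi$ exponentially large. Hardness is known for local minima of quadratic programs \cite{az} and for second-order stationary points of general smooth functions \cite{kont}. In discrete local search, rounding the weights gives an exact local optimum of a nearby instance \cite{ops}. Definition~\ref{def:min} asks for the continuous analogue.

\textbf{Max-Product.} Max-product fixed points exist for all positive potentials \cite{wjw}. Werner \cite{werner} proposed a double-loop method for finding one, without a polynomial bound on its running time. Links with linear programming are known for convexified variants of BP \cite{wym} and for special problems such as independent set \cite{ssw}.

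\textbf{Notation.} Fields and log-messages are functions on $[q]$ taken modulo additive constants. For families $u=(u_i)$ and $v=(v_i)$ of such functions, put
\[
\|u\|_\infty=\max_i\osc(u_i),\qquad \la u,v\ra_b=\sum_i\Cov_{b_i}(u_i,v_i).
\]
The associated vector and operator norms are written $\|\cdot\|_b$, and $\|u\|_b\le\sqrt n\|u\|_\infty/2$. For beliefs, $\|b-b'\|_{1,2}^2=\sum_i\|b_i-b_i'\|_1^2$. We parametrize positive beliefs by $b(y)_i\propto p_ie^{y_i}$, so that $\|b(y)_i-b(y')_i\|_1\le\osc(y_i-y_i')$. The notation $\tilde O$ suppresses logarithmic factors.

\section{Local Minima on General Factor Graphs}\label{sec:main}

The inner problem for factor $a$ is an entropic transport problem. Its solution has the form $\pi_a^*\propto e^{\theta_a}\prod_{i\in\partial a}b_ie^{f^*_{a,i}}$. The potentials solve the Sinkhorn equations $f^*_a=S_a(f^*_a;b)$, where
\begin{equation}\label{eq:sink}
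S_{a,i}(f;b)(x_i)=-\log\sum_{x_{\partial a\setminus i}}e^{\theta_a(x_a)}\prod_{j\in\partial a\setminus i}b_j(x_j)e^{f_j(x_j)}.
\end{equation}
Let $G(y)_i=\sum_{a:\,i\in\partial a}f^*_{a,i}(b(y))$, and let $G'(y)$ be the Jacobian of $G$. Appendix~\ref{app:pre} shows that at $b=b(y)$, for a tangent vector $w$ and $u_i=w_i/b_i$,
\begin{equation}\label{eq:deriv}
\nabla\Phi(b)=y+G(y),\qquad \nabla^2\Phi(b)[w,w]=\la u,(I+G'(y))u\ra_b.
\end{equation}

Algorithm~\ref{alg} runs mirror descent on the function
\[
\Phi_\delta(b)=(1-\delta)\sum_i\KL(b_i\|p_i)+W(b),\qquad\text{with gradient }g(y)=(1-\delta)y+G(y).
\]
Reweighting entropies is familiar from fractional BP \cite{wh}. Here we use it to make the objective slightly less convex. Wherever $\Phi_\delta$ has curvature above $-\delta/2$ in the norm $\|\cdot\|_b$, the function $\Phi$ has curvature above $\delta/2$. The two gradients differ only by $\delta y$.

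Each epoch begins with a small random perturbation. The algorithm stops when no log-belief moves far during an entire epoch.

\begin{algorithm}[t]
\caption{Perturbed Belief Descent}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} step size $\eta$, weight $\delta$, lengths $T,D$, radii $R,\varrho$.
\STATE Set $z=0$ and $f_a=0$ for all $a$.
\LOOP
\STATE $y^0=z+\xi$, where the $nq$ entries of $\xi$ are independent and uniform on $[0,\varrho]$.
\FOR{$t=0,\dots,T-1$}
\STATE $b=b(y^t)$.
\STATE For every factor $a$, repeat $D$ times: $f_a\leftarrow f_a+\frac1r\big(S_a(f_a;b)-f_a\big)$.
\STATE $\widehat G_i=\sum_{a:\,i\in\partial a}S_{a,i}(f_a;b)$ for every $i$.
\STATE $y^{t+1}=y^t-\eta\big((1-\delta)y^t+\widehat G\big)$.
\ENDFOR
\STATE If $\max_{0\le t\le T}\|y^t-z\|_\infty\le R$, \textbf{return} $b(z)$. Otherwise set $z=y^T$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

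\begin{assumption}\label{ass}
Every factor contains between $2$ and $r$ variables, and every variable lies in at most $\Delta$ factors. Each factor satisfies $\osc(\theta_a)\le J$. Here $\Delta,J\ge1$.
\end{assumption}

This assumption is in force throughout the section. We write
\[
\Lambda=e^{(r+1)J},\qquad B=\Delta J,\qquad L=\Delta\Lambda^{11}.
\]
The following bounds do not depend on how small the beliefs are.

\begin{lemma}\label{lem:reg}
Let $b=b(y)$ and $b'=b(y')$. Then:
\begin{itemize}
\item[(i)] $\|G(y)\|_\infty\le B$.
\item[(ii)] $\|G(y)-G(y')\|_\infty\le L\max_i\|b_i-b'_i\|_1$, and $\|G'(y)u\|_\infty\le L\|u\|_b$ for all $u$.
\item[(iii)] $W(b')\le W(b)+\la G(y),b'-b\ra+\frac L2\|b'-b\|_{1,2}^2$.
\item[(iv)] $G'(y)$ is self-adjoint for $\la\cdot,\cdot\ra_b$, and $\|G'(y)\|_b\le L$. If $\|y'-y\|_\infty\le1/L$, then $\|G'(y')-G'(y)\|_b\le L\|y'-y\|_\infty$.
\end{itemize}
\end{lemma}

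Given $\epsilon,\beta\in(0,1)$, we set
\begin{equation}\label{eq:par}
\eta=\frac1{2L},\quad\delta=\frac{\epsilon}{6B},\quad T=\Big\lceil\frac{24L\iota}\delta\Big\rceil,\quad R=\frac1{3T},\quad\varrho=e^{-\iota},\quad D=\lceil8\Lambda^3\iota\rceil,
\end{equation}
where $\iota\ge1$ satisfies
\begin{equation}\label{eq:iota}
e^\iota\ge10^4n^2qL^3T^4/\beta.
\end{equation}
A sufficiently large constant multiple of $\log(nqL/(\epsilon\beta))$ is a valid choice of $\iota$.

\begin{theorem}[\textbf{Convergence of Perturbed Belief Descent}]\label{thm:main}
With parameters \eqref{eq:par}--\eqref{eq:iota}, Algorithm~\ref{alg} always stops within $O(nB^5L^5\iota^4\epsilon^{-4})$ updates of $y$. With probability at least $1-\beta$, its output $b$ is an $\epsilon$-local minimum, and every tangent vector $w$ satisfies
\begin{equation}\label{eq:curv}
\nabla^2\Phi(b)[w,w]\ge\frac{\epsilon}{12\Delta J}\sum_{i,x}\frac{w_i(x)^2}{b_i(x)}.
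\end{equation}
\end{theorem}

A \emph{round} is one evaluation of \eqref{eq:sink} at all factors. It takes $O(r\sum_aq^{|\partial a|}+nq)$ arithmetic operations, exponentials and logarithms. Each update of $y$ uses $D+1$ rounds.

\begin{corollary}
With probability at least $1-\beta$, an $\epsilon$-local minimum is found in $\tilde O\big(n\Delta^{10}e^{O(rJ)}\epsilon^{-4}\big)$ rounds. The running time is polynomial whenever $rJ=O(\log n)$.
\end{corollary}

\begin{remark}
At the output, the messages $e^{-f^*_{a,i}}$ are an exact BP fixed point of the model with fields $\zeta$. One BP update in the original model therefore changes each log-message by a function of oscillation at most $(r-1)\epsilon$. So Theorem~\ref{thm:main} also gives a multiplicatively approximate fixed point, as in \cite{shin}, without the restrictions made there on the degree and the alphabet.
\end{remark}

\subsection{Proof sketch}

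Put $\nu=e^{-3\iota}$. The first lemma controls the inner loop and the effect of its error.

\begin{lemma}[Descent]\label{lem:desc}
At every step $\|\widehat G-G(y^t)\|_\infty\le\nu$, $\|y^t\|_\infty\le4B$ and $\|z\|_\infty\le3B$. With $b^t=b(y^t)$,
\[
\Phi_\delta(b^{t+1})\le\Phi_\delta(b^t)-L\|b^{t+1}-b^t\|_{1,2}^2+n\nu.
\]
A perturbation increases $\Phi_\delta$ by at most $nL\varrho$.
\end{lemma}

The free energy hardly notices states of tiny probability, but the stopping test and Definition~\ref{def:min} treat all states equally. Lemma~\ref{lem:reg}(ii) closes this gap. If the beliefs barely move, then $G$ is almost constant on every state, and all log-beliefs relax to fixed values within one epoch.

\begin{lemma}[Progress or Termination]\label{lem:prog}
If two consecutive epochs end without returning, then together they decrease $\Phi_\delta$ by at least $\mathcal F=1/(2304LT^3)$.
\end{lemma}

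It remains to show that the test is rarely passed at a saddle point.

\begin{lemma}[Soundness of the Test]\label{lem:esc}
Suppose an epoch starts at a point $z$ where $(1-\delta)I+G'(z)$ has an eigenvalue at most $-\delta/2$. Conditionally on the past, this epoch returns with probability at most $2nqLe^{-\iota}$.
\end{lemma}

The proof uses the two-sequence coupling of \cite{jin}, with the gradient errors carried through the recursion as in \cite{huang}. We confine the sequences in $\|\cdot\|_\infty$ and measure their separation in $\|\cdot\|_b$, which is what Lemma~\ref{lem:reg}(iv) permits. Since $\Phi_\delta$ can decrease by at most $nB$, there are $O(nB/\mathcal F)$ epochs, and a union bound gives Theorem~\ref{thm:main}.

\section{Hardness at High Accuracy}\label{sec:hard}

PLS is the class of local search problems introduced in \cite{jpy}. We use the following theorem of \cite{et}. Given a graph of maximum degree five with positive integer weights, it is PLS-complete to find a cut whose weight cannot be increased by moving one vertex.

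\begin{theorem}\label{thm:hard}
There is a constant $s_0>0$ for which the following problem is PLS-hard. The input is a rational $\epsilon>0$, written in binary, and a model with $r=2$, $q=6$, $\Delta=5$, $J=\log9$ and rational potentials $p_i$, $e^{\theta_a}$. The task is to find $\hat b$ such that $\max_i\|\hat b_i-b_i\|_1\le s_0$ for some $\epsilon$-local minimum $b$.
\end{theorem}

Local minima of $F$ have positive beliefs \cite{yfw}, so they are $\epsilon$-local minima for every $\epsilon$. Hence it is also PLS-hard to locate a local minimum of the unperturbed model to within a constant.

A gadget with two isolated wells cannot represent a vertex, because weak couplings would leave every combination of wells locally optimal. We use a gadget with an exactly flat valley. Identify state $x$ with the unit vector $e_x\in\mathbb R^2$ of angle $\vartheta_x=\pi x/3$. The gadget is the complete graph $K_5$ with uniform $p_i$ and edge potentials
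\[
\psi(x,x')=1+2c\la e_x,e_{x'}\ra.
\]
Averaging over six equally spaced angles integrates trigonometric polynomials of degree at most five exactly. As a result, the BP equations are invariant under all rotations, although the model has only finitely many symmetries. Let $\Phi_{\rm gad}$ be the function \eqref{eq:phi} of the gadget.

\begin{lemma}\label{lem:gadget}
There are a rational $c\in(1/3,2/5)$ and constants $\rho\in(0,1)$ and $C$ with the following properties. Define $b^\circ(\varphi)_i(x)\propto(1+\rho\cos(\vartheta_x-\varphi))^4$ for all five variables $i$.
\begin{itemize}
\item[(i)] Every $b^\circ(\varphi)$ is a stationary point of $\Phi_{\rm gad}$.
\item[(ii)] If $\|\nabla\Phi_{\rm gad}(b)\|_\infty=s\le1$, then $b$ is within distance $Cs$ of the uniform beliefs or of some $b^\circ(\varphi)$.
\item[(iii)] The Hessian of $\Phi_{\rm gad}$ at the uniform beliefs has a negative eigenvalue.
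\end{itemize}
\end{lemma}

We join such gadgets by very weak edges. To first order, the free energy along the valleys is then the max-cut energy of the variables $\cos\varphi_v$. A weak field forces these variables toward $\pm1$.

\section{Exact Fixed Points at Zero Temperature}\label{sec:zero}

Let $\theta_i=\log p_i$, now without normalization. At zero temperature the entropy terms in \eqref{eq:bethe} disappear, leaving
\[
F_0(b,\pi)=-\sum_i\la\theta_i,b_i\ra-\sum_a\la\theta_a,\pi_a\ra.
\]
Minimizing $F_0$ over $\mathbb L$ is the usual linear programming relaxation of MAP inference. BP becomes max-product, whose update on log-messages is
\begin{equation}\label{eq:mp}
\mathcal T(u)_{a,i}(x_i)=\max_{x_{\partial a\setminus i}}\Big\{\theta_a(x_a)+\sum_{j\in\partial a\setminus i}\Big(\theta_j(x_j)+\sum_{a'\ne a:\,j\in\partial a'}u_{a',j}(x_j)\Big)\Big\}.
\end{equation}
A fixed point is a family $u$ such that every $\mathcal T(u)_{a,i}-u_{a,i}$ is constant. Its log-beliefs are $h_i=\theta_i+\sum_{a:\,i\in\partial a}u_{a,i}$.

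\begin{theorem}\label{thm:zero}
Given any factor graph with rational tables $\theta_i$ and $\theta_a$, an exact max-product fixed point can be computed in time polynomial in the bit length of the input. It can be chosen so that, for every $i$,
\[
\arg\max h_i=\{x:\ b_i(x)>0\text{ for some minimizer }(b,\pi)\text{ of }F_0\text{ on }\mathbb L\}.
\]
\end{theorem}

In particular, if the relaxation has a unique optimum and it is integral, then the computed beliefs have no ties and select the MAP assignment.

An optimal dual solution of the relaxation satisfies the fixed point equations on the states used by the optimum, and satisfies inequalities on the others. Since $\mathcal T$ is monotone and convex, a second linear program makes all these inequalities tight.

\section{Conclusion}

For bounded interactions, a strict local minimum of the Bethe free energy can be computed with backward error $\epsilon$ in time polynomial in the model size and $1/\epsilon$. Exponentially small error is PLS-hard, while the zero-temperature problem is solvable exactly. Our positive-temperature bound is exponential in $J$ and does not cover hard constraints. We do not know whether a bound polynomial in $J$ is possible, and we have not optimized the exponents.

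\appendix

\section{Preliminaries}\label{app:pre}

Smooth dependence and linear convergence for multimarginal entropic transport are studied in \cite{cl,carlier}. We prove the versions we need, with explicit constants. We often use $\Lambda\ge\max\{20,4r,12J\}$.

Fix positive beliefs $b$ and one factor, and drop the index $a$. Sums and norms are then over the variables of this factor. Let $\bar b=\otimes_ib_i$, and define
\[
\pi_f\propto\bar b\,e^{\theta+\sum_if_i},\qquad \mathcal D(f)=\sum_i\la f_i,b_i\ra-\log\E_{\bar b}\,e^{\theta+\sum_if_i}.
\]
The inner minimizer is positive, because $\bar b$ is feasible and $t\log t$ has slope $-\infty$ at zero. By Lagrange duality it equals $\pi_{f^*}$, where $f^*$ maximizes $\mathcal D$, and $W_a=\mathcal D(f^*)$. Maximizing $\mathcal D$ over the block $f_i$ alone gives $S_i(f)$.

By \eqref{eq:sink}, $\osc(S_i(f))\le\osc(\theta)\le J$ for every $f$. Hence $f^*$ lies in the convex set $\Omega=\{f:\|f\|_\infty\le J\}$. For $f\in\Omega$, the function $\log(\pi_f/\bar b)$ has oscillation at most $(r+1)J$. Therefore $\Lambda^{-1}\le\pi_f/\bar b\le\Lambda$, and
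\begin{equation}\label{eq:var}
\Lambda^{-1}\|u\|_b^2\le\Var_{\pi_f}\Big(\sum_iu_i\Big)=-\nabla^2\mathcal D(f)[u,u]\le\Lambda\|u\|_b^2.
\end{equation}
So $f^*$ is unique modulo constants, and the implicit function theorem makes it smooth in $(b,\theta)$. The envelope theorem gives $\nabla_{b_i}W_a=f_i^*$ modulo constants. This is the first identity in \eqref{eq:deriv}. Moving $y$ in direction $u$ moves $b_i$ in direction $w_i=b_i(u_i-\E_{b_i}u_i)$, which gives the second.

Let $\Phi^\zeta=\Phi-\sum_i\la\zeta_i,b_i\ra$ and $m_{a,i}=e^{-f^*_{a,i}}$. Stationarity of $\Phi^\zeta$ says that $b_i\propto p_ie^{\zeta_i}\prod_am_{a,i}$. Substituting this into the Sinkhorn equations gives the BP equations with fields $\zeta$. Conversely, a BP fixed point solves the Sinkhorn equations for its own beliefs, so those beliefs are stationary.

Finally, $F^\zeta(b,\pi)\ge\Phi^\zeta(b)$, with equality only at $\pi^*(b)$, and $\pi^*$ is continuous. Thus $b$ is a (strict) local minimum of $\Phi^\zeta$ if and only if $(b,\pi^*(b))$ is one of $F^\zeta$.

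\section{Proofs of Results in Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:reg}}
\begin{proof}
Part (i) follows from $f_a^*\in\Omega$. For the other parts, fix a factor and write $\pi=\pi^*$. Define
\[
(Ku)_i(x_i)=\sum_{j\ne i}\E_\pi[u_j(x_j)\mid x_i].
\]
Then $\la u,(I+K)v\ra_b=\Cov_\pi(\sum_iu_i,\sum_iv_i)$. So $I+K$ is self-adjoint, and $I+K\succeq\Lambda^{-1}I$ by \eqref{eq:var}.

Move $y$ in direction $u$, and let $\dot f$ and $\dot b$ be the derivatives of $f^*$ and $b$. We have $\pi\propto e^\theta\prod_ip_ie^{y_i+f_i^*}$. Differentiating the marginal constraints gives $(I+K)(u+\dot f)=u$, that is,
\begin{equation}\label{eq:M}
\dot f=Mu,\qquad M=(I+K)^{-1}-I=-(I+K)^{-1}K.
\end{equation}
The operator $M$ is self-adjoint and $\|M\|_b\le\Lambda$.

\emph{Parts (ii) and (iii).} Let $N(u)=\max_j\E_{b_j}|u_j-\E_{b_j}u_j|$. Then $N(u)=\max_j\|\dot b_j\|_1$ and $N(u)\le\|u\|_b$. Since $0\le\pi(x_j\mid x_i)\le\Lambda b_j(x_j)$, centering each $u_j$ gives
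\[
\|Ku\|_\infty\le r\Lambda N(u)\le\Lambda^2N(u).
\]
By \eqref{eq:M}, $\|\dot f\|_b\le\Lambda\cdot\frac{\sqrt r}2\Lambda^2N(u)\le\frac12\Lambda^4N(u)$. The identity $\dot f=-Ku-K\dot f$ now yields
\[
\|\dot f\|_\infty\le\Lambda^2N(u)+\Lambda^2\|\dot f\|_b\le\Lambda^6N(u).
\]
Integrating along the segment from $b$ to $b'$, we obtain
\begin{equation}\label{eq:lip}
\|f_a^*(b)-f_a^*(b')\|_\infty\le\Lambda^6\max_{j\in\partial a}\|b_j-b_j'\|_1.
\end{equation}
Summing the last two bounds over the factors at a variable proves (ii). For (iii), put $w=b'-b$. By \eqref{eq:lip}, for $t\in[0,1]$,
\[
\la\nabla W(b+tw)-\nabla W(b),w\ra\le tr\Lambda^6\sum_a\max_{j\in\partial a}\|w_j\|_1^2\le tL\|w\|_{1,2}^2.
\]
Integrating over $t$ gives (iii).

\emph{Part (iv).} Let $s=\|y'-y\|_\infty\le1/L$, and mark quantities at $y'$ with a tilde. By \eqref{eq:lip},
\[
\osc\big(\log(\tilde\pi/\pi)\big)\le r(1+\Lambda^6)s\le\Lambda^7s\le1.
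\]
Hence $|\tilde\pi(x_j\mid x_i)-\pi(x_j\mid x_i)|\le2\Lambda^7s\,\pi(x_j\mid x_i)$. Conditional expectation is a contraction in $L^2$, so $\|\tilde K-K\|_b\le2r\Lambda^7s\le\Lambda^8s$. Since $\Lambda^9s\le1/2$, we have $\|(I+\tilde K)^{-1}\|_b\le2\Lambda$. The resolvent identity gives $\|\tilde M-M\|_b\le2\Lambda^{10}s\le\Lambda^{11}s$.

The operator $G'(y)$ is the sum of the operators $M_a$, each acting on the coordinates in $\partial a$. By Cauchy--Schwarz, $\sum_a\|u_{\partial a}\|_b\|v_{\partial a}\|_b\le\Delta\|u\|_b\|v\|_b$. So summing over factors multiplies both operator bounds by at most $\Delta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:desc}}
\begin{proof}
\emph{Inner loop.} Fix a factor. All inner iterates lie in $\Omega$, by convexity. Let $u=f^*-f$ and $\Gamma=\mathcal D(f^*)-\mathcal D(f)$. Concavity and \eqref{eq:var} give
\[
\la\nabla\mathcal D(f),u\ra\ge\Gamma,\qquad\|u\|_b^2\le2\Lambda\Gamma,\qquad\Gamma\le\tfrac12\Lambda rJ^2\le\Lambda^4.
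\]
Replacing $f_i$ by $S_i(f)$ gains at least as much as replacing it by $f_i+tu_i$, which stays in $\Omega$ for $t\in[0,1]$. So the gains of the single-block updates sum to at least
\[
t\Gamma-\tfrac12t^2\Lambda\|u\|_b^2\ge(t-t^2\Lambda^2)\Gamma.
\]
For $t=1/(2\Lambda^2)$ this is $\Gamma/(4\Lambda^2)$. The update in line 7 is a convex combination of $f$ and the single-block updates, each of the latter with weight $1/r$. It therefore gains at least $\Gamma/\Lambda^3$. After $D$ updates, $\|u\|_b^2\le2\Lambda^5e^{-D/\Lambda^3}$.

Along the segment from $f$ to $f^*$, the derivative of $S_i$ is minus a conditional expectation of $\sum_{j\ne i}u_j$. The conditional law has density at most $\Lambda$ with respect to $\otimes_{j\ne i}b_j$. Hence $\osc(S_i(f)-f_i^*)\le\Lambda\|u\|_b$, and
\[
\|\widehat G-G(y^t)\|_\infty\le Le^{-D/(2\Lambda^3)}\le Le^{-4\iota}\le\nu.
\]

\emph{Boundedness.} Since $\|\widehat G\|_\infty\le B$ and $\delta\le1/2$,
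\[
\|y^{t+1}\|_\infty-2B\le(1-\eta/2)(\|y^t\|_\infty-2B).
\]
If $\|z\|_\infty\le3B$, then $\|y^t\|_\infty\le4B$ throughout the epoch. As $\eta T/2\ge\iota\ge1$, we also get $\|y^T\|_\infty\le3B$. The bounds follow by induction.

In particular $\|g\|_\infty\le5B\le L$ on the segment from $z$ to $z+\xi$. The derivative of $\Phi_\delta$ along it is $\la g,\xi\ra_b\le nL\varrho$.

\emph{Descent.} Let $w=b^{t+1}-b^t$, and sum divergences over the variables. By Pinsker's inequality,
\[
X:=\la y^{t+1}-y^t,w\ra=\KL(b^{t+1}\|b^t)+\KL(b^t\|b^{t+1})\ge\|w\|_{1,2}^2.
\]
The update rule gives $\la g(y^t),w\ra\le-X/\eta+n\nu$. By Lemma~\ref{lem:reg}(iii),
\begin{align*}
\Phi_\delta(b^{t+1})-\Phi_\delta(b^t)&\le\la g(y^t),w\ra+(1-\delta)\KL(b^{t+1}\|b^t)+\tfrac L2\|w\|_{1,2}^2\\
&\le-(2L-1-L/2)X+n\nu\le-L\|w\|_{1,2}^2+n\nu.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma \ref{lem:prog}}
\begin{proof}
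Let $Q$ be the sum of $\|b^{t+1}-b^t\|_{1,2}^2$ over the $2T$ steps. Let $y^0$ be the first iterate of the first epoch. By Cauchy--Schwarz, every belief $b_i$ in the two epochs is within $\ell_1$ distance $s=\sqrt{2TQ}+\varrho$ of $b(y^0)_i$.

Put $\bar y=-G(y^0)/(1-\delta)$, so that $\|y^0-\bar y\|_\infty\le6B$. By Lemma~\ref{lem:reg}(ii), each step $y\mapsto y^+$ in the two epochs satisfies
\[
\|y^+-\bar y\|_\infty\le(1-\eta/2)\|y-\bar y\|_\infty+\eta(Ls+\nu).
\]
So the first epoch ends at a point $z$ with $\|z-\bar y\|_\infty\le6Be^{-\iota}+2(Ls+\nu)$. Every iterate $y$ of the second epoch obeys the same bound with $\varrho$ added. Therefore
\[
\|y-z\|_\infty\le12Be^{-\iota}+4(Ls+\nu)+\varrho\le4L\sqrt{2TQ}+6Le^{-\iota}\le4L\sqrt{2TQ}+R/2,
\]
where the last step uses \eqref{eq:iota}. The second epoch does not return, so $Q>R^2/(128L^2T)$, which means $LQ>2\mathcal F$. By Lemma~\ref{lem:desc}, the total decrease is at least $LQ-2Tn\nu-2nL\varrho$. The two error terms sum to at most $4nTe^{-\iota}\le\mathcal F$.
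\end{proof}

\subsection{Proof of Lemma \ref{lem:esc}}
\begin{proof}
Let $b=b(z)$ and $H=(1-\delta)I+G'(z)$. Let $\lambda\le-\delta/2$ be the smallest eigenvalue of $H$, with eigenvector $v$ normalized by $\|v\|_b=1$. We have $G'(z)v=(\lambda-1+\delta)v$ and $|\lambda-1+\delta|\ge1/2$. Lemma~\ref{lem:reg}(ii) thus gives $\|v\|_\infty\le2L$, and we represent $v$ by a vector in $[0,2L]^{nq}$.

The operator $A=I-\eta H$ is positive semidefinite, with norm $\alpha=1+\eta|\lambda|$. Moreover $\alpha^T\ge e^{\eta\delta T/4}\ge e^{3\iota}$.

Call $\xi\in[0,\varrho]^{nq}$ \emph{stuck} if there are errors $\|e_t\|_\infty\le\nu$ for which the sequence
\[
y^0=z+\xi,\qquad y^{t+1}=y^t-\eta(g(y^t)+e_t)
\]
satisfies $\|y^t-z\|_\infty\le R$ for all $t\le T$. The stuck set is compact. It contains every $\xi$ for which the epoch returns.

Suppose two stuck points differ by $sv$ with $s\ge\omega:=e^{-2\iota}$, and let $d_t$ be the difference of their sequences. Since $R\le1/L$, Lemma~\ref{lem:reg}(iv) gives
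\[
d_{t+1}=Ad_t+\eta k_t,\qquad\|k_t\|_b\le LR\|d_t\|_b+\sqrt n\,\nu.
\]
We claim that $\|d_t-\alpha^tsv\|_b\le\alpha^ts/2$ for all $t\le T$. This holds at $t=0$. If it holds before time $t$, then
\[
\|d_t-\alpha^tsv\|_b\le\eta\sum_{j<t}\alpha^{t-1-j}\Big(\tfrac32LR\alpha^js+\sqrt n\,\nu\Big)\le\alpha^t\Big(\tfrac32\eta TLRs+\eta T\sqrt n\,\nu\Big)\le\frac{\alpha^ts}2.
\]
Here we used $\eta TLR=1/6$ and $\eta T\sqrt n\,\nu\le\omega/4$. The claim gives $\|d_T\|_b\ge e^\iota/2>\sqrt nR$. This contradicts $\|d_T\|_\infty\le2R$.

So each line parallel to $v$ meets the stuck set in length at most $\omega\|v\|_2$. The projection of the cube along $v$ has volume $\varrho^{nq-1}\|v\|_1/\|v\|_2$. By Fubini's theorem, the probability of being stuck is at most $\omega\|v\|_1/\varrho\le2nqLe^{-\iota}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Initially $b=p$ and $\Phi_\delta(p)\le-\sum_a\min\theta_a$. Everywhere $\Phi_\delta\ge-\sum_a\max\theta_a$. Hence $\Phi_\delta$ can decrease by at most $nB$. Grouping the epochs in pairs, Lemma~\ref{lem:prog} bounds their number by
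\[
2nB/\mathcal F+2\le5000\,nBLT^3.
\]
Each epoch has $T=O(BL\iota/\epsilon)$ updates, which gives the stated count.

By Lemma~\ref{lem:esc}, a union bound and \eqref{eq:iota}, with probability at least $1-\beta$ the returned point satisfies $(1-\delta)I+G'(z)\succ-\frac\delta2I$. Then $I+G'(z)\succ\frac\delta2I$, which implies \eqref{eq:curv} by \eqref{eq:deriv}.

In the last epoch $\|y^1-y^0\|_\infty\le2R$, so $\|g(y^0)\|_\infty\le4LR+\nu$. Using Lemma~\ref{lem:reg}(ii) and $\nu,\varrho\le R$, we get
\[
\|g(z)\|_\infty\le4LR+\nu+2L\varrho\le7LR\le\epsilon/2.
\]
Set $\zeta=\nabla\Phi(b(z))=g(z)+\delta z$. Then $\|\zeta\|_\infty\le\epsilon/2+3B\delta=\epsilon$. At $b(z)$, the function $\Phi^\zeta$ has zero gradient and positive definite Hessian. So $b(z)$ is a strict local minimum of $\Phi^\zeta$, and Appendix~\ref{app:pre} transfers this to $F^\zeta$.
\end{proof}

\section{Proofs of Results in Section \ref{sec:hard}}

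\subsection{Proof of Lemma \ref{lem:gadget}}
\begin{proof}
Let $c\in[1/3,2/5]$, and write $|\cdot|$ for the Euclidean norm. For any fields $\zeta$, a BP update produces a message proportional to $1+\la u,e_x\ra$, where $u$ is $2c$ times the mean of $e_x$ under the cavity distribution. In particular $|u|\le2c$. So BP is a smooth map $\Psi_c(\cdot\,;\zeta)$ on the compact set $U$ of families $(u_{i\to j})$ with $|u_{i\to j}|\le4/5$. Write $\Psi_c=\Psi_c(\cdot\,;0)$.

The moments of a uniformly random $e_x$ up to order five are those of the uniform law on the circle. For $\zeta=0$, incoming messages $u_1,u_2,u_3$ therefore produce
\begin{equation}\label{eq:clock}
u_{\rm out}=c\,\frac{u_1+u_2+u_3+\frac14\big(\la u_2,u_3\ra u_1+\la u_1,u_3\ra u_2+\la u_1,u_2\ra u_3\big)}{1+\frac12\sum_{k<l}\la u_k,u_l\ra}.
\end{equation}

\emph{Step 1: for $c=1/3$ the only fixed point is zero.} Suppose a fixed point has largest message norm $t\in(0,2/3]$. With $s=|u_1+u_2+u_3|\le3t$, equation \eqref{eq:clock} gives
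\[
|u_{\rm out}|\le\frac{s+\frac34t^3}{3\big(1+\frac14(s^2-3t^2)\big)}.
\]
The right side is less than $t$ exactly when $(3t-s)+\frac34t(s^2-4t^2)>0$. This is clear for $s>2t$. For $s\le2t$, the expression is at least $t+(2t-s)(1-3t^2)\ge t/3$. So every outgoing message has norm less than $t$, a contradiction. By compactness, all fixed points tend to zero as $c\downarrow1/3$.

\emph{Step 2: an error bound.} Let $E$ be the subspace on which all twenty messages are equal, and let $\Pi$ be the orthogonal projection onto $E^\perp$. The derivative of $\Psi_{1/3}$ at zero is $\frac13\mathcal N\otimes I_2$, where $\mathcal N$ is the nonbacktracking matrix of $K_5$. The matrix $\mathcal N/3$ is doubly stochastic and irreducible. So $I-\frac13\mathcal N\otimes I_2$ preserves $E^\perp$ and is invertible there.

Write $u=\bar u+w$ with $\bar u\in E$ and $w\in E^\perp$. Since $\Psi_c$ preserves $E$,
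\[
\Pi(u-\Psi_c(u))=w-\Pi\big(\Psi_c(\bar u+w)-\Psi_c(\bar u)\big).
\]
By continuity of the derivative, there are an open ball $U_0$ around zero and a constant $C_1$ such that $|w|\le C_1|u-\Psi_c(u)|$ for $u\in U_0$ and $c$ near $1/3$. On $E$, identified with $\mathbb R^2$, equation \eqref{eq:clock} gives
\[
\bar u-\Psi_c(\bar u)=\frac{(\frac32-\frac34c)(|\bar u|^2-\rho^2)}{1+\frac32|\bar u|^2}\,\bar u,\qquad\rho^2=\frac{3c-1}{\frac32-\frac34c}.
\]
Let $Z\subset E$ consist of zero and the circle $|\bar u|=\rho$. Fix a rational $c>1/3$ so close to $1/3$ that $Z$ and all fixed points lie in $U_0$.

The bound on $w$ gives $|\bar u-\Psi_c(\bar u)|=O(|u-\Psi_c(u)|)$. The radial zeros in the last display are simple. Together these facts show
\begin{equation}\label{eq:eb}
\operatorname{dist}(u,Z)\le C_2|u-\Psi_c(u)|
\end{equation}
on $U_0$. On the compact set $U\setminus U_0$ the residual is bounded away from zero. So \eqref{eq:eb} holds on $U$ after enlarging $C_2$.

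\emph{Step 3: beliefs.} The beliefs of the points of $Z$ are the uniform beliefs and the $b^\circ(\varphi)$, which proves (i). For (ii), put $\zeta=\nabla\Phi_{\rm gad}(b)$. By Appendix~\ref{app:pre}, $b$ is the family of beliefs of a fixed point $u=\Psi_c(u;\zeta)$. Hence $|u-\Psi_c(u)|=O(s)$. Beliefs are smooth in $(u,\zeta)$, so \eqref{eq:eb} proves (ii).

At the uniform beliefs, $\pi^*=\psi/36$ and $\E[\cos\vartheta_{x_j}\mid x_i]=c\cos\vartheta_{x_i}$. By \eqref{eq:M}, the family with all components equal to $\cos\vartheta_x$ is an eigenvector of $I+G'$. Its eigenvalue is $1-4c/(1+c)<0$, which proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}
\begin{proof}
All constants in $O(\cdot)$ are absolute. With $Z_0=1+3\rho^2+\frac38\rho^4$,
\[
(1+\rho\cos t)^4=Z_0+(4\rho+3\rho^3)\cos t+(3\rho^2+\tfrac12\rho^4)\cos2t+\rho^3\cos3t+\tfrac18\rho^4\cos4t.
\]
Averaging over the six angles shows that, under $b^\circ(\varphi)_i$,
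\[
\E\cos\vartheta_x=\mu\cos\varphi,\qquad\E\cos2\vartheta_x=\frac{6\rho^2+\rho^4}{4Z_0}\cos2\varphi+\frac{\rho^4}{16Z_0}\cos4\varphi=:h(\cos\varphi),
\]
where $\mu=(4\rho+3\rho^3)/(2Z_0)>0$. The polynomial $h$ satisfies $h''\ge6\rho^2/Z_0>0$. Fix $\kappa>0$ such that $\kappa\mu^2$ is rational and $\kappa|h'|\le1/4$ on $[-1,1]$. Put $\kappa_0=6\kappa\rho^2/Z_0$.

\emph{Construction.} Take a max-cut instance of maximum degree five, with weights $w_{vv'}$ and largest weight $w_*$. For a small rational constant $\gamma_0$, let
\[
\gamma=\gamma_0w_*^{-4},\qquad\tau=\gamma w_*,\qquad\epsilon=\gamma^2.
\]
Use one gadget per vertex. In each gadget, give one variable the prior $(1+\gamma\kappa\mu^2\cos2\vartheta_x)/6$. For each edge $vv'$, join a variable of gadget $v$ to a variable of gadget $v'$ by the potential
\[
1-\gamma w_{vv'}\cos\vartheta_x\cos\vartheta_{x'}.
\]
Use each variable for at most one such edge. The model has degree at most five and polynomial bit length, and all edge potentials lie in $[1/5,9/5]$.

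\emph{Every gadget is near its valley.} Let $b$ be an $\epsilon$-local minimum, with fields $\zeta$. As a function of the beliefs of gadget $v$ alone, $\Phi^\zeta$ equals $\Phi_{\rm gad}+P_v$ up to a constant. Here $P_v$ collects at most five weak edges, the modified prior and $\zeta$.

The gradient of a term $W_a$ has oscillation at most $\osc(\theta_a)$ at all beliefs. Hence $\|\nabla P_v\|_\infty=O(\tau)$. By stationarity and Lemma~\ref{lem:gadget}(ii), the beliefs $b_v$ of every gadget are within $O(\tau)$ of the uniform beliefs or of the curve $b^\circ$. In particular, they lie in a fixed compact set of positive beliefs.

For the potential $1-t\cos\vartheta_x\cos\vartheta_{x'}$, the function $W_a$ is smooth in $(b,t)$ and vanishes at $t=0$. The envelope theorem gives
\begin{equation}\label{eq:weak}
W_a(b)=t\,(\E_{b_i}\cos\vartheta_x)(\E_{b_j}\cos\vartheta_x)+O(t^2),
\end{equation}
in the $C^3$ norm on compact sets of positive beliefs. So the first three derivatives of $P_v$ are $O(\tau)$. For small $\gamma_0$, Lemma~\ref{lem:gadget}(iii) now excludes the neighborhood of the uniform beliefs. Thus $b_v=b^\circ(\varphi_v)+d_v$ with $|d_v|=O(\tau)$ for every $v$.

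\emph{Optimality along the valley.} Consider the curve $\varphi\mapsto b^\circ(\varphi)+d_v$. Every $b^\circ(\varphi)$ is stationary for $\Phi_{\rm gad}$. By Taylor's formula in $d_v$ with integral remainder, $\Phi_{\rm gad}$ is constant along this curve up to $O(\tau^2)$ in the $C^2$ norm. By \eqref{eq:weak}, $P_v$ along the curve equals a constant plus $\gamma\mu^2k_v(\varphi)$, again up to $O(\tau^2)$ in $C^2$, where
\[
k_v(\varphi)=\ell_v\cos\varphi-\kappa h(\cos\varphi),\qquad\ell_v=\sum_{v'}w_{vv'}\cos\varphi_{v'}.
\]
Local minimality gives $|k_v'(\varphi_v)|\le\chi$ and $k_v''(\varphi_v)\ge-\chi$, with $\chi=O(\tau^2/\gamma)=O(\gamma_0w_*^{-2})$. Writing $A_v=\ell_v-\kappa h'(\cos\varphi_v)$, we obtain
\begin{equation}\label{eq:kkt}
|A_v\sin\varphi_v|\le\chi,\qquad A_v\cos\varphi_v+\kappa_0\sin^2\varphi_v\le\chi.
\end{equation}

\emph{Rounding.} Multiplying the second inequality by $|\sin\varphi_v|$ and using the first gives $\kappa_0|\sin\varphi_v|^3\le2\chi$. Hence $\cos\varphi_v=\sigma_v+O(\chi^{2/3})$ for a sign $\sigma_v$. The second inequality in \eqref{eq:kkt} then shows that, for small $\gamma_0$,
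\[
\sigma_v\sum_{v'}w_{vv'}\sigma_{v'}\le\tfrac14+\chi+O(w_*\chi^{2/3})<1.
\]
The left side is an integer, and it is the gain from moving $v$ across the cut $\sigma$. So $\sigma$ is a locally optimal cut.

Finally, $\sigma_v\E_{b_i}\cos\vartheta_x\ge\mu/2$ for every variable $i$ of gadget $v$. With $s_0=\mu/4$, the sign $\sigma_v$ can be read from $\hat b_i$.
\end{proof}

\section{Proofs of Results in Section \ref{sec:zero}}

\subsection{Proof of Theorem \ref{thm:zero}}
\begin{proof}
In this proof messages are ordinary vectors, not classes modulo constants. Define
\[
h_i^u=\theta_i+\sum_{a:\,i\in\partial a}u_{a,i},\qquad h_a^u(x_a)=\theta_a(x_a)-\sum_{i\in\partial a}u_{a,i}(x_i).
\]
By \eqref{eq:mp},
\begin{equation}\label{eq:res}
\mathcal T(u)_{a,i}(x_i)-u_{a,i}(x_i)=\max_{x_{\partial a\setminus i}}\Big\{h^u_a(x_a)+\sum_{j\in\partial a\setminus i}h^u_j(x_j)\Big\}.
\end{equation}

\emph{First program.} The dual of maximizing $-F_0$ over $\mathbb L$ is to minimize $\sum_i\max h_i^u+\sum_a\max h_a^u$ over $u$. A solvable linear program has an optimal primal-dual pair in which, for each nonnegative primal variable, exactly one of the variable and its dual slack is positive \cite{gt}. Such a pair can be computed in polynomial time. For each variable, maximize over optimal pairs the minimum of $1$ and the sum of the variable and its slack, and then average the solutions.

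Let $(b^*,\pi^*)$ and $u^\circ$ be such a pair, and let $X_i$ be the support of $b_i^*$. Adding constants to the tables changes neither the fixed points nor the minimizers. So we may assume that $\max h_i^{u^\circ}=\max h_a^{u^\circ}=0$. Then $h_i^{u^\circ}$ vanishes exactly on $X_i$, and $h_a^{u^\circ}$ vanishes on the support of $\pi_a^*$. By complementary slackness, $X_i$ is the set of states used by some minimizer.

Call a coordinate $(a,i,x_i)$ \emph{pinned} if $x_i\in X_i$. By \eqref{eq:res}, $\mathcal T(u^\circ)\le u^\circ$. For a pinned coordinate, the marginal constraints provide a tuple $x_a$ in the support of $\pi_a^*$ that extends $x_i$. It satisfies $x_j\in X_j$ for all $j\in\partial a$. At this tuple, the expression in \eqref{eq:res} involves only pinned coordinates, and it vanishes for $u=u^\circ$. Consequently,
\begin{equation}\label{eq:pin}
u=u^\circ\text{ on all pinned coordinates}\quad\Longrightarrow\quad\mathcal T(u)\ge u\text{ on all pinned coordinates}.
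\end{equation}

\emph{Second program.} Minimize the sum of all entries of $u$ subject to
\[
\mathcal T(u)\le u\le u^\circ,\qquad u=u^\circ\text{ on the pinned coordinates}.
\]
Each entry of $\mathcal T$ is a maximum of affine functions indexed by table entries, so this is a linear program of polynomial size. It is feasible, since $u^\circ$ satisfies the constraints.

It is also bounded. Indeed $\osc(\mathcal T(u)_{a,i})\le\osc(\theta_a)$. So for any $x\in X_i$, implication \eqref{eq:pin} shows that every entry of a feasible $u_{a,i}$ is at least $u^\circ_{a,i}(x)-\osc(\theta_a)$.

Let $u$ be optimal. On pinned coordinates, $\mathcal T(u)=u$ by \eqref{eq:pin}. Suppose $\mathcal T(u)<u$ at some other coordinate. Since $\mathcal T$ is monotone, lowering that coordinate slightly would preserve feasibility and reduce the objective. Hence $\mathcal T(u)=u$ everywhere.

Finally, $h_i^u\le h_i^{u^\circ}$, with equality on $X_i$. Therefore $\arg\max h_i^u=X_i$.
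\end{proof}

\end{document}
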